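# Causal Effects Recoverable from Selection Bias Can Be Any Algebraic Probability and, on Countable Domains, Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is recoverable from selection bias when the causal diagram and a strictly positive biased distribution determine it uniquely. Existing algorithms certify recoverability by returning a formula made of sums, products and quotients. We show how far recoverability extends beyond such formulas, using two diagrams with six observed variables each. In both, the effect is always recoverable and equals the value of a zero-sum game. With finite domains and rational data, the effect of two binary treatments in one diagram ranges over exactly the algebraic numbers in (0,1). In the other diagram, when the two variables that drive selection have countable domains and the data are computable, the effect of one binary treatment ranges over exactly the limit-computable numbers in (0,1). A recoverable effect can therefore encode the halting problem. In these diagrams, this requires selection probabilities that are not bounded away from zero.

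## Introduction

Drawing a causal conclusion from data involves two steps. One first shows that the data and the assumptions determine the effect, and one then calculates it. In the classical theory of confounding, the first step delivers the second. An effect that is identifiable from the population distribution $P(v)$ always has a formula built from marginals, products and quotients (Tian and Pearl 2002; Huang and Valtorta 2006; Shpitser and Pearl 2006).

Under selection bias, units enter the sample with probabilities that depend on their characteristics. The analyst sees only $P(v\mid S=1)$, where $S$ indicates inclusion (Bareinboim and Pearl 2012; Bareinboim, Tian, and Pearl 2014). Bareinboim and Tian (2015) characterized the recoverable effects in Markovian models. For semi-Markovian models they gave a sound algorithm, RC, which returns formulas of the classical kind. They also observed that an effect can fail to be recoverable even though each bias could be removed if it occurred alone. We ask a complementary question: when the effect survives both biases, how complicated can its dependence on the data be?

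Later work suggests a reassuring answer. Correa, Tian, and Bareinboim (2019) published a theorem that RC is complete, which would give every recoverable effect a classical formula. Abouei et al. (2024) reduced recoverability to identification in a sub-population, for which they gave a sound algorithm using the same operations. Our examples show that the completeness claim does not hold as stated, and that no procedure using those operations can be complete.

The closest earlier result concerns identification from several unbiased marginal distributions. Kivva, Novik, and Kiyavash (2026) found an identifiable query that no single rational function computes, and mentioned the Abel–Ruffini theorem as an analogy. Their query is evaluated by solving a finite linear system, so rational data still give a rational answer. Nonlinear equations do arise in generic recovery from selection bias (Evans and Didelez 2015) and in identification from proxies (Kuroki and Pearl 2014), but those results need genericity or rank assumptions. Ackerman, Freer, and Roy (2019) showed that conditioning on a continuous variable can be uncomputable. All our variables are discrete, and conditioning on them is computable.

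We use the definition of Bareinboim and Tian, with one biased distribution and no assumptions beyond the diagram and strict positivity. Our contributions are the following.

- We give two six-variable diagrams on which RC fails, although the effect is recoverable as the value of a game (Theorem 1).
- For finite domains and rational data, we show that a two-treatment effect in one of these diagrams attains every algebraic number in $(0,1)$. No recoverable effect in any diagram attains a transcendental one (Theorem 2).
- When the two parents of $S$ have countable domains and the data are computable, we show that a single-treatment effect in the other diagram attains exactly the limit-computable numbers in $(0,1)$. If the selection probabilities are bounded away from zero, the effect is computable (Theorem 3).

## Models, Data, and Recoverability

We work with structural causal models (Pearl 2000). Each observed variable is a function of its parents, of a private noise variable, and of one unobserved variable for each bidirected edge that touches it. All unobserved variables are mutually independent, and their domains are unrestricted. The indicator $S$ is a function of observed parents and private noise. We write $P_x(y)$ for the probability of $Y=y$ in the whole population under $do(X=x)$.

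We call $P(v\mid S=1)$ a *table*. A table is *feasible* for a diagram $G$ if it is strictly positive and some model compatible with $G$ generates it. The following is the formal condition in Definition 2 of Bareinboim and Tian (2015).

**Definition 1 (Recoverability)** *An effect is recoverable in $G$ if any two models compatible with $G$ that generate the same feasible table agree on the effect.*

A recoverable effect is thus a function on feasible tables. We study it through its values on tables that are simple to describe.

**Definition 2 (Rational and Computable Data)** *A table is rational if all its entries are rational. It is computable if an algorithm, given $v$ and $n$, returns $P(v\mid S=1)$ to within $2^{-n}$. A real number is computable if an algorithm, given $n$, returns it to within $2^{-n}$. It is limit-computable if it is the limit of a computable sequence of rationals.*

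The limit-computable numbers are those computable with an oracle for the halting problem (Shoenfield 1959). They include $\sum_{k\in\mathcal H}4^{-k}$, where $\mathcal H\subseteq\{1,2,\dots\}$ indexes the Turing machines that halt. This number is not computable.

## Recoverability through a Game

Consider the diagrams in Fig. 1. Throughout, $W,X,Z,Y$ have finite domains, and $A,B$ have finite or countable domains.

```
(a) G1    bidirected:   Y <-> W <-> A <-> Z <-> B <-> X
          directed:     W -> X <- Z,    X -> Y,    A -> S <- B

(b) G2    all edges of G1, together with Z -> Y
```

*Figure 1: The target is $P_x(y)$ in (a) and $P_{x,z}(y)$ in (b).*

Every model of $G_1$ is a model of $G_2$ in which $P_x(y)=P_{x,z}(y)$, so we can treat both targets together.

Each bias alone is harmless here. If the treatments were randomized, the outcome in each arm would be independent of $S$. If there were no selection, adjustment would give

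$$P_{x,z}(y)=\sum_w P(y\mid w,x,z)\,P(w\mid z).\tag{1}$$

With both biases present, conditioning on $W$, $Z$ and $S$ opens the entire bidirected path from $X$ to $Y$. RC fails at once, at its line 3: every variable is an ancestor of $Y$ or $S$, and the only c-component contains ancestors of $S$.

However, the path is blocked again if *either* $A$ or $B$ is restored to its population distribution, independently of the other. Neither distribution is known, so we consider all candidates. For probability vectors $\alpha$ and $\beta$ on the domains of $A$ and $B$, let

$$H_{\alpha,\beta}(w,x,z,y)=\sum_{a,b}\alpha(a)\beta(b)\,P(w,x,z,y\mid a,b,S=1).$$

This distribution is strictly positive. For fixed $x,z,y$, apply Eq. (1) to it:

$$\Phi(\alpha,\beta)=\sum_w H_{\alpha,\beta}(y\mid w,x,z)\,H_{\alpha,\beta}(w\mid z).\tag{2}$$

The function $\Phi$ depends only on the table.

**Lemma 1** *Let a model of $G_2$ generate a feasible table, and let $\alpha^*,\beta^*$ be its population distributions of $A$ and $B$. Then, for all $\alpha$ and $\beta$,*

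$$\Phi(\alpha^*,\beta)=P_{x,z}(y)=\Phi(\alpha,\beta^*).$$

*Proof.* Name each shared unobserved variable after its edge. Given $A=a$, $B=b$ and $S=1$, their joint law is

$$P(u_{YW})\,P(u_{WA},u_{AZ}\mid a)\,P(u_{ZB},u_{BX}\mid b).$$

The private noises $\varepsilon_W,\varepsilon_X,\varepsilon_Z,\varepsilon_Y$ are unaffected by this conditioning. None of $W,X,Z,Y$ has $A$ or $B$ as a parent. Hence $H_{\alpha,\beta}$ is generated by the original equations for these four variables when the shared variables have the law

$$P(u_{YW})\Big[\sum_a\alpha(a)P(u_{WA},u_{AZ}\mid a)\Big]\Big[\sum_b\beta(b)P(u_{ZB},u_{BX}\mid b)\Big].$$

Write $\Pr$ for probabilities under this law, and let $Y_{xz}=f_Y(x,z,U_{YW},\varepsilon_Y)$. For all $\alpha$ and $\beta$, the variable $Y_{xz}$ is independent of $Z$, and $\Pr(Y_{xz}=y)=P_{x,z}(y)$.

If $\alpha=\alpha^*$, the first bracket equals $P(u_{WA})P(u_{AZ})$. Then $(W,Y_{xz})$ is independent of $(Z,U_{BX},\varepsilon_X)$.

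If $\beta=\beta^*$, the second bracket equals $P(u_{ZB})P(u_{BX})$. Then $(W,Z,Y_{xz})$ is independent of $(U_{BX},\varepsilon_X)$.

In either case, $Y_{xz}$ is independent of $(U_{BX},\varepsilon_X)$ given $(W,Z)$. Since $X=f_X(W,Z,U_{BX},\varepsilon_X)$, it is also independent of $X$ given $(W,Z)$. Therefore

$$\Phi(\alpha,\beta)=\sum_w\Pr(Y_{xz}=y\mid w,z)\Pr(w\mid z)=\Pr(Y_{xz}=y\mid z)=P_{x,z}(y).\qquad\square$$

**Theorem 1** *The effect $P_x(y)$ is recoverable in $G_1$, and $P_{x,z}(y)$ is recoverable in $G_2$. Each equals*

$$\sup_\alpha\,\inf_\beta\,\Phi(\alpha,\beta),\tag{3}$$

*where in $G_1$ any value of $z$ may be used.*

*Proof.* Take any model generating the table. By Lemma 1, every $\alpha$ satisfies $\inf_\beta\Phi(\alpha,\beta)\le\Phi(\alpha,\beta^*)=P_{x,z}(y)$, with equality at $\alpha=\alpha^*$. So the effect equals (3), which depends only on the table. □

Theorem 1 contradicts the completeness of RC. Using a marginal independence against selection bias, here that of $A$ and $B$, is an idea of Evans and Didelez (2015). Lemma 1 has the form of a double robustness property (Bang and Robins 2005). Kivva, Novik, and Kiyavash (2026) prove uniqueness in their example by a related two-sided argument.

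To obtain lower bounds, we need to know which games come from causal models. From now on, our constructions let $W,X,Z,Y$ take values in $\{-1,1\}$, and the target is

$$Q=P_{X=1,Z=1}(Y=1).$$

In $G_1$ this is $P_{X=1}(Y=1)$. For a bounded matrix $M$, write $\|M\|=\sup_{a,b}|M(a,b)|$ and $M(\alpha,b)=\sum_a\alpha(a)M(a,b)$. Define $M(a,\beta)$ and $M(\alpha,\beta)$ in the same way.

**Lemma 2** *Let $\theta\in(0,1)$ and $c=\min(\theta,1-\theta)$. Let $\alpha,\beta$ be strictly positive probability vectors on finite or countable sets. Let $M,N$ be bounded matrices, put $E=N-\theta M$, and suppose that*

$$E(\alpha,b)=E(a,\beta)=0\quad\text{for all }a,b,\tag{4}$$

$$9\,\|M-\tfrac12\|+\tfrac4c\,\|E\|<\tfrac12.\tag{5}$$

*Let $q$ be a strictly positive distribution on pairs $(a,b)$, and let $\gamma>0$ satisfy $\gamma q(a,b)\le\alpha(a)\beta(b)$ for all $a,b$. Consider the table*

$$P(a,b,w,x,z,y\mid S=1)=\tfrac14\,q(a,b)\,t_{ab}(z,y),\tag{6}$$

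*where $t_{ab}(1,1)=N(a,b)$ and $t_{ab}(1,-1)=M(a,b)-N(a,b)$.*

*(i) If $t_{ab}(-1,y)=(1-M(a,b))/2$, the table is feasible for $G_2$.*

*(ii) If $M\equiv\frac12$ and $t_{ab}(-1,y)=t_{ab}(1,y)$, the table is feasible for $G_1$.*

*In both cases $Q=\theta$, and the model can be chosen with $P(S=1)=\gamma$.*

*Proof.* By (5), $4/9<M<5/9$ and $|E|<c/8$ entrywise. Thus $N=\theta M+E$ and $M-N=(1-\theta)M-E$ are positive, and so is the table.

Define

$$L(i,j)=4M(i,j)-2M(\alpha,j)-2M(i,\beta)+M(\alpha,\beta).$$

Then $\|L-\frac12\|\le9\|M-\frac12\|$, and substitution gives

$$L(a,b)+L(\alpha,b)+L(a,\beta)+L(\alpha,\beta)=4M(a,b).\tag{7}$$

Take uniform signs $U_0,U_1,U_2,\sigma,\tau$ and indices $I,I'\sim\alpha$ and $J,J'\sim\beta$, all independent. The shared variables are

$$U_{YW}=U_0,\quad U_{WA}=U_1,\quad U_{AZ}=(\sigma,I),\quad U_{ZB}=(\tau,J),\quad U_{BX}=U_2.$$

The indices $I'$ and $J'$ are the private noises of $A$ and $B$. The mechanisms are as follows.

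- $A=I$ if $\sigma U_1=1$, and $A=I'$ otherwise.
- $B=J$ if $\tau U_2=1$, and $B=J'$ otherwise.
- $Z=1$ with probability $L(I,J)+\frac4c\,\sigma\tau E(I,J)$, which lies in $(0,1)$ by (5).
- $W=U_0U_1$ and $X=WZU_2$.
- $Y=1$ with probability $\theta+cXU_0$. In case (i) only, $Y$ is instead a fair sign when $Z=-1$.
- $S=1$ with probability $\gamma q(A,B)/(\alpha(A)\beta(B))$.

This model is compatible with the required diagram. Since $U_0$ has mean zero, $Q=\theta$. The variables $A\sim\alpha$ and $B\sim\beta$ are independent, so $P(S=1)=\gamma$ and $P(a,b\mid S=1)=q(a,b)$. It remains to find the law of $(W,X,Z,Y)$ given $(A,B)$.

Put $X'=WU_2$, $\xi=U_1U_2$, $\sigma'=\sigma U_1$ and $\tau'=\tau U_2$. The map

$$(U_0,U_1,U_2,\sigma,\tau)\mapsto(W,X',\xi,\sigma',\tau')$$

is a bijection, because $U_0=X'\xi$, $U_1=WU_0$ and $U_2=WX'$. So the five new signs are independent and uniform. We have $\sigma\tau=\sigma'\tau'\xi$ and $XU_0=Z\xi$. Hence $(A,B,Z,Y)$ is generated without reference to $(W,X')$. Given $(A,B,Z,Y)$, the pair $(W,X)=(W,X'Z)$ is therefore uniform. This gives the factor $\frac14$ in (6).

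Given $A=a$, there are two equally likely cases: either $\sigma'=1$ and $I=a$, or $\sigma'=-1$ and $I\sim\alpha$. The analogous statement holds independently for $B=b$, and $\xi$ is independent of both. Averaging over the four cases, and using (7) and then (4),

$$\begin{aligned}P(Z=1\mid\xi,a,b)&=M(a,b)+\tfrac{\xi}{c}\big[E(a,b)-E(\alpha,b)-E(a,\beta)+E(\alpha,\beta)\big]\\&=M(a,b)+\tfrac{\xi}{c}E(a,b).\end{aligned}$$

Averaging over $\xi$ gives $P(Z=1\mid a,b)=M(a,b)$. Omitting the arguments $(a,b)$, it also gives

$$P(Z=1,Y=1\mid a,b)=\tfrac12\sum_{\xi=\pm1}\big(M+\tfrac\xi cE\big)(\theta+c\xi)=\theta M+E=N.$$

This proves (i). In case (ii) we have, in addition,

$$P(Z=-1,Y=1\mid a,b)=\tfrac12\sum_{\xi=\pm1}\big(\tfrac12-\tfrac\xi cE\big)(\theta-c\xi)=\tfrac\theta2+E=N.\qquad\square$$

The table (6) is written in terms of $M$, $N$ and $q$ alone. These can be simple even when $\alpha$, $\beta$ and $\theta$ are not, and both of our lower bounds exploit this.

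The lower bounds also apply to treatment contrasts. If we make $Y$ a fair sign whenever $X=-1$, the entries with $x=-1$ become $q(a,b)P(z\mid a,b)/8$, and the others are unchanged. The difference between the effects of $X=1$ and $X=-1$, at $Z=1$, is then $\theta-\frac12$.

## Recoverability with Finite Domains

We begin with an example in which all six variables are binary. In Lemma 2(i), take $q$ uniform and

$$M=\frac1{32}\begin{pmatrix}17&15\\15&17\end{pmatrix},\qquad N=\frac1{128}\begin{pmatrix}34&31\\31&32\end{pmatrix}.$$

Then $128^2\det(N-\lambda M)=1024\lambda^2-768\lambda+127$. Let $\theta$ be the larger root. The symmetric matrix $E=N-\theta M$ has the positive null vector

$$\alpha=\beta=\big(2\sqrt{17}-\tfrac{15}2,\ \tfrac{17}2-2\sqrt{17}\big)\approx(0.746,\,0.254).$$

Since $\|E\|<0.018$ and $c>0.49$, the left side of (5) is below $0.43$. So this rational table is feasible. By Theorem 1, *every* model of $G_2$ that generates it has

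$$Q=\frac{12+\sqrt{17}}{32}.$$

Arithmetic, matrix inversion and linear programming all produce rational answers from rational input, so no finite combination of them recovers this effect.

The irrationality has a familiar source. On the tables (6), the payoff is $\Phi(\alpha,\beta)=N(\alpha,\beta)/M(\alpha,\beta)$, the ratio game of von Neumann's (1945) growth model. We now show that enlarging the domains of $A$ and $B$ embeds the general polynomial equation in $G_2$. An analogous universality is known for the equilibria of three-player games (Bubelis 1979).

**Theorem 2** *(i) Let $p_0$ be a monic real polynomial of degree $d$ with a simple root $\theta_0\in(0,1)$. There is an affine map with rational coefficients that sends the coefficients of every monic $p$ of degree $d$ near $p_0$ to a feasible table for $G_2$. In this table, $A$ and $B$ have $d$ values, the other variables are binary, and $Q$ is the root of $p$ near $\theta_0$.*

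*(ii) Every algebraic number in $(0,1)$ is the value of $Q$ at a rational feasible table for $G_2$ with finite domains.*

*(iii) In any diagram with finite observed domains, a recoverable effect takes an algebraic value at every rational feasible table.*

*Proof.* (i) For $p$ near $p_0$, let $\theta(p)$ be its simple real root near $\theta_0$, which depends continuously on $p$. Let $C(p)$ be the companion matrix, with ones on the superdiagonal and the negated lower coefficients of $p$ in the last row. It is affine in $p$.

A right eigenvector of $C(p)$ for $\theta=\theta(p)$ is $r(p)=(1,\theta,\dots,\theta^{d-1})^\top$. A left eigenvector is the coefficient vector of $p(\lambda)/(\lambda-\theta)$. Their inner product is $p'(\theta)\ne0$. Rescale the left eigenvector to obtain $\ell(p)$, continuous in $p$, with $\ell(p)^\top r(p)=\frac12$.

There is a rational basis $\ell_1,\dots,\ell_d$ of $\mathbb R^d$, with every member as close as we wish to $\ell(p_0)$, in which $\ell(p_0)$ has strictly positive coordinates. To see this, take $d$ small, affinely independent vectors that sum to zero in a linear hyperplane not containing $\ell(p_0)$. Adding $\ell(p_0)$ to each gives a basis whose average is $\ell(p_0)$. A small perturbation makes the basis rational and keeps the coordinates positive. Choose a rational basis $r_1,\dots,r_d$ near $r(p_0)$ in the same way, and set

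$$M(a,b)=\ell_a^\top r_b,\qquad N_p(a,b)=\ell_a^\top C(p)\,r_b.$$

The corresponding matrix $E$ has entries $\ell_a^\top\big(C(p)-\theta(p)\,\mathrm{Id}\big)r_b$.

As the bases approach $\ell(p_0)$ and $r(p_0)$, the entries of $M$ tend to $\frac12$, and at $p=p_0$ the entries of $E$ tend to zero. Fix bases for which (5) holds at $p_0$. By continuity, for $p$ near $p_0$, condition (5) still holds, and $\ell(p)$ and $r(p)$ still have positive coordinates in the two bases.

Normalize these coordinates to probability vectors $\alpha$ and $\beta$. Then $\sum_a\alpha(a)\ell_a$ and $\sum_b\beta(b)r_b$ are left and right eigenvectors for $\theta(p)$, which gives (4). Apply Lemma 2(i) with $q\equiv1/d^2$ and $\gamma$ small. The table (6) is affine in $p$ with rational coefficients, and $Q=\theta(p)$.

(ii) Take $p=p_0$ to be the minimal polynomial of the given number over $\mathbb Q$. Its coefficients are rational and its roots are simple.

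(iii) Take a model generating the table. The effect and the finitely many probabilities $P(v,s)$ are linear in the law of each unobserved variable. By Carathéodory's theorem, we can replace these laws one at a time by finitely supported laws without changing any of those quantities. This is the reduction of Rosset, Gisin, and Wolfe (2018).

Now fix the supports and the structural functions, and treat the probabilities of the support points as unknowns. The requirements that $P(S=1)>0$ and that the model generate the given table form a system of polynomial equations and inequalities over $\mathbb Q$. The system has a real solution. By the Tarski–Seidenberg principle, it therefore has a solution in real algebraic numbers (Bochnak, Coste, and Roy 1998). The effect is an integer polynomial in the unknowns, so it is algebraic at that solution. By recoverability, it equals the original effect. □

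One might hope to complete RC by allowing a few more operations, such as square roots. The next result shows that radicals and equations of bounded degree do not suffice, even for one diagram.

**Corollary 1** *For every $k$, there is a rational feasible table for $G_2$, with finite domains, from which $Q$ cannot be obtained by finitely many arithmetic operations, root extractions, and solutions of univariate polynomial equations of degree at most $k$. This holds even if the sequence of operations may depend on the table.*

*Proof.* Take $d>\max(k,4)$. The polynomial $\lambda^d-\lambda-1$ has Galois group $S_d$ over $\mathbb Q$ (Osada 1987) and a root $1+\theta$ in $(1,2)$. Theorem 2(ii) gives a rational table with $Q=\theta$.

Any number reached from $\mathbb Q$ by the permitted operations lies in a tower of Galois extensions of $\mathbb Q$, where each step is a compositum of splitting fields of binomials or of polynomials of degree at most $k$. Every composition factor of the resulting Galois group is cyclic or has order at most $k!$. If $\theta$ lay in the tower, that group would have $S_d$ as a quotient. It would then have a noncyclic composition factor of order $d!/2>k!$, a contradiction. □

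## Recoverability with Countable Domains

With finite domains, (3) can at least be approximated to any accuracy by a grid search. We now let $A$ and $B$ range over the nonnegative integers, and show that approximation can be impossible too. The single-treatment diagram $G_1$ suffices.

We use Lemma 2(ii) with $\beta=\alpha$ and $N=\Gamma/2$, for a symmetric matrix $\Gamma$. Conditions (4) and (5) become

$$\Gamma(\alpha,b)=\theta\ \text{ for all }b,\qquad\|\Gamma-\theta\|<c/4.\tag{8}$$

A simple example shows the idea. Fix a Turing machine. Let $h(0)=1$, and for $a\ge1$ let $h(a)=-1$ if the machine halts within $a$ steps and $h(a)=1$ otherwise. Put

$$\Gamma(a,b)=\frac{7-h(a)h(b)}{12},\qquad q(a,b)=q_0(a)q_0(b),\qquad q_0(a)=2^{-a-1}.$$

The resulting table is computable. If the machine never halts, (8) holds with $\alpha=q_0$ and $\theta=\frac12$. If it halts, let $\alpha$ be the equal mixture of $q_0(\cdot\mid h=1)$ and $q_0(\cdot\mid h=-1)$. Then (8) holds with $\theta=\frac7{12}$. In both cases $\alpha\ge q_0/2$, so we may take $\gamma=\frac14$. Hence no algorithm that receives a program for the table can always return $Q$ with error less than $\frac1{24}$.

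In this example, each individual answer is still rational. To make the effect itself uncomputable, we need a matrix that tracks a guess through an unknown number of revisions. The difficulty is that its entries must stay bounded, and that every row must keep positive weight, including the rows for abandoned guesses.

**Lemma 3** *Let $\delta\in(0,\frac12]$ be rational. Let $e_1,e_2,\dots$ be rationals in $[0,1]$ that are eventually equal to some value $e$. There are a symmetric rational matrix $g$ and a probability vector $\mu$, both indexed by $\{0,1,2,\dots\}$, such that:*

*(a) one algorithm computes $g(n,m)$ from $\delta$ and $e_1,\dots,e_{\max(n,m)}$;*

*(b) $g(0,0)=0$ and $\|g\|\le4/\delta^2$;*

*(c) $\mu(0)=1-\delta$, and $\mu(n)\ge\delta\,2^{-n-2}$ for $n\ge1$;*

*(d) $g(\mu,m)=e$ for every $m$.*

*Proof.* Let $\omega_0=1-\delta$ and $\omega_j=\delta\,2^{-j-2}$ for $j\ge1$, so that $\sum_{j\ge1}\omega_j=\delta/4$. For $n\ge1$, let $\rho_n=1-\sum_{j<n}\omega_j$. Then $\rho_n\ge3\delta/4$.

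Set $g(0,0)=0$. For $n=1,2,\dots$, and for $m=0,1,\dots,n$ in that order, define $g(n,m)=g(m,n)$ by

$$\rho_n\,g(n,m)=e_n-\sum_{j<n}\omega_j\,g(j,m).\tag{9}$$

The right side involves only entries that are already defined. This proves (a).

For (b), we show by induction that $|g(n,0)|\le2/\delta$ and $|g(n,m)|\le4/\delta^2$. When $m=0$, the right side of (9) has absolute value at most

$$1+\frac\delta4\cdot\frac2\delta=\frac32.$$

When $m\ge1$, it has absolute value at most

$$1+(1-\delta)\frac2\delta+\frac\delta4\cdot\frac4{\delta^2}\le\frac3\delta.$$

Dividing by $\rho_n\ge3\delta/4$ gives the two bounds.

Next, an unchanged guess duplicates the last row and column. Suppose that $e_{n+1}=e_n$. For $m\le n$, Eq. (9) gives

$$\rho_{n+1}\,g(n+1,m)=(\rho_n-\omega_n)\,g(n,m)=\rho_{n+1}\,g(n,m).$$

So $g(n+1,m)=g(n,m)$ for $m\le n$. By symmetry, columns $n$ and $n+1$ agree in rows $0,\dots,n$. Eq. (9) then gives $g(n+1,n+1)=g(n+1,n)=g(n,n)$.

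Choose $n_0\ge1$ with $e_n=e$ for all $n\ge n_0$. By induction on $\max(n,m)$,

$$g(n,m)=g\big(\min(n,n_0),\min(m,n_0)\big).$$

Let $\mu(n_0)=\omega_{n_0}+3\delta/4$, and let $\mu(n)=\omega_n$ for all other $n$. This is a probability vector satisfying (c), and it gives mass $\rho_{n_0}$ to $\{n\ge n_0\}$. With $m'=\min(m,n_0)$, Eq. (9) yields

$$g(\mu,m)=\sum_{j<n_0}\omega_j\,g(j,m')+\rho_{n_0}\,g(n_0,m')=e.\qquad\square$$

The time $n_0$ at which the guess settles is needed to define $\mu$, but not to compute $g$. In our application, $g$ determines the observed table and $\mu$ determines the unobserved population. We use one copy of the lemma for each digit of the effect.

**Theorem 3** *Let $A$ and $B$ range over the nonnegative integers.*

*(i) For every limit-computable $\theta\in(0,1)$, there is a computable, rational, feasible table for $G_1$, with $W,X,Z,Y$ binary, at which $P_{X=1}(Y=1)=\theta$. It is generated by a model with $P(S=1)=\frac1{16}$.*

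*(ii) At every computable feasible table for $G_1$ or $G_2$, with $W,X,Z,Y$ finite, the effect in Theorem 1 is limit-computable.*

*(iii) If, in addition, some model generating the table has $\inf_{a,b}P(S=1\mid a,b)>0$, the effect is computable.*

*Proof.* (i) Using a computable bijection, identify the values of $A$ and of $B$ with pairs $(k,n)$ of positive integers. Let $q_0(k,n)=2^{-k-n}$ and $q(a,b)=q_0(a)q_0(b)$. By Lemma 2(ii) with $\gamma=\frac1{16}$, it suffices to find a computable, rational, symmetric $\Gamma$ and a probability vector $\alpha\ge q_0/4$ that satisfy (8).

If $\theta$ is rational, take $\Gamma\equiv\theta$ and $\alpha=q_0$. Otherwise, choose rationals $\eta\in(0,c/100)$ and $\theta_0$ with $\theta_0<\theta<\theta_0+\eta$. The number $\zeta=(\theta-\theta_0)/\eta$ is irrational and limit-computable. Write

$$\zeta=\sum_{k\ge1}d_k4^{-k},\qquad d_k\in\{0,1,2,3\}.$$

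Let $\zeta_n\to\zeta$ be a computable sequence of rationals, and put $d_{k,n}=\lfloor4^k\zeta_n\rfloor\bmod4$. Since $4^k\zeta$ is not an integer, $d_{k,n}=d_k$ for all sufficiently large $n$.

For each $k$, apply Lemma 3 with $\delta=2^{-k}$ and $e_n=d_{k,n}/3$, obtaining $g_k$ and $\mu_k$. Let $\pi_k(a)=n$ if $a=(k,n)$, and let $\pi_k(a)=0$ if the first coordinate of $a$ is not $k$. Define

$$\alpha(k,n)=\mu_k(n),\qquad\Gamma(a,b)=\theta_0+\sum_{k\ge1}3\eta\,4^{-k}\,g_k\big(\pi_k(a),\pi_k(b)\big).$$

By Lemma 3(c), $\alpha$ gives mass $2^{-k}$ to the pairs with first coordinate $k$. So $\alpha$ is a probability vector, $\alpha\ge q_0/4$, and the image of $\alpha$ under $\pi_k$ is $\mu_k$.

Since $g_k(0,0)=0$, only the first coordinates of $a$ and $b$ can index nonzero terms in the sum. Thus $\Gamma$ is rational and computable. There are at most two such terms, and each has absolute value at most $3\eta\,4^{-k}\cdot4\cdot4^k=12\eta$. Hence $\|\Gamma-\theta\|\le25\eta<c/4$.

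The same bound lets us exchange the sums over $a$ and $k$. By Lemma 3(d),

$$\Gamma(\alpha,b)=\theta_0+\sum_k3\eta\,4^{-k}\,g_k\big(\mu_k,\pi_k(b)\big)=\theta_0+\eta\sum_kd_k4^{-k}=\theta.$$

This establishes (8).

(ii) Fix a model generating the table, with marginals $\alpha^*,\beta^*$ and effect $\theta$. Choose a rational $\kappa$ with $0<\kappa\le\min(\alpha^*(0),\beta^*(0))$. Let $\Delta$ be the set of probability vectors with mass at least $\kappa$ at $0$, and let $\Delta_n$ consist of those supported on $\{0,\dots,n\}$.

For $\alpha,\beta\in\Delta$, each of the finitely many entries of $H_{\alpha,\beta}$ is at least

$$\kappa^2\min_{w,x,z,y}P(w,x,z,y\mid A=0,B=0,S=1)>0.$$

On distributions with this lower bound, expression (2) has bounded derivatives. Also, $H_{\alpha,\beta}$ is 1-Lipschitz in each argument in the $\ell_1$ norm. So, for some integer $K$, the function $\Phi$ is $K$-Lipschitz in each argument on $\Delta\times\Delta$.

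Let

$$\nu_n=\max_{\alpha\in\Delta_n}\min_{\beta\in\Delta_n}\Phi(\alpha,\beta),\qquad\epsilon_n=\max\big(P(A>n),P(B>n)\big).$$

Moving the mass above $n$ to the point $0$ turns $\alpha^*$ and $\beta^*$ into members of $\Delta_n$, each within distance $2\epsilon_n$ of the original. By Lemma 1, the first guarantees a payoff of at least $\theta-2K\epsilon_n$, and the second holds the payoff to at most $\theta+2K\epsilon_n$. Therefore

$$|\nu_n-\theta|\le2K\epsilon_n\longrightarrow0.\tag{10}$$

The conditionals $P(w,x,z,y\mid a,b,S=1)$ are computable, being quotients of positive finite sums of entries. A program containing the constants $\kappa$ and $K$ can thus compute $\nu_n$ to within $2^{-n}$ by a grid search. These approximations converge to $\theta$.

(iii) Use that model in the proof of (ii), and let $s_0>0$ be a rational lower bound on its selection probabilities. Then $P(a,b)\le P(a,b\mid S=1)/s_0$, so

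$$\epsilon_n\le\frac{1-P(A\le n,\,B\le n\mid S=1)}{s_0}.$$

The right side is computable and tends to zero. Eq. (10) now gives a computable error bound. □

As an application, take $\theta=\sum_{k\in\mathcal H}4^{-k}$ in part (i). A program prints every entry of the biased distribution exactly. One unit in sixteen is sampled, every configuration has positive probability, and all models of $G_1$ that fit the data agree on the effect of $X$ on $Y$. Nevertheless, no program computes that effect to arbitrary accuracy.

## Conclusions

We determined exactly which values a recoverable effect can take on two fixed diagrams with six observed variables. By Theorem 2, rational data on finite domains yield all algebraic probabilities in $(0,1)$ in $G_2$, and no diagram yields a transcendental value. By Theorem 3, computable data yield exactly the limit-computable probabilities in $(0,1)$ in $G_1$, when the parents of $S$ have countable domains.

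RC can therefore be improved, but a complete replacement must change the form of its output. On finite domains, its estimands must express roots of equations of unbounded degree. On countable domains, some of its estimands cannot be evaluated by any algorithm.

These are worst-case results, as is the definition of recoverability. Our tables are specially constructed, and we make no claim about generic ones. We also do not give a complete graphical criterion for recoverability.

## References

Abouei, A. M.; Mokhtarian, E.; Kiyavash, N.; and Grossglauser, M. 2024. Causal effect identification in a sub-population with latent variables. In *Advances in Neural Information Processing Systems 37*.

Ackerman, N. L.; Freer, C. E.; and Roy, D. M. 2019. On the computability of conditional probability. *Journal of the ACM* 66(3).

Bang, H., and Robins, J. M. 2005. Doubly robust estimation in missing data and causal inference models. *Biometrics* 61(4).

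Bareinboim, E., and Pearl, J. 2012. Controlling selection bias in causal inference. In *Proceedings of AISTATS 2012*.

Bareinboim, E., and Tian, J. 2015. Recovering causal effects from selection bias. In *Proceedings of AAAI 2015*.

Bareinboim, E.; Tian, J.; and Pearl, J. 2014. Recovering from selection bias in causal and statistical inference. In *Proceedings of AAAI 2014*.

Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Bubelis, V. 1979. On equilibria in finite games. *International Journal of Game Theory* 8(2).

Correa, J. D.; Tian, J.; and Bareinboim, E. 2019. Identification of causal effects in the presence of selection bias. In *Proceedings of AAAI 2019*.

Evans, R. J., and Didelez, V. 2015. Recovering from selection bias using marginal structure in discrete models. In *UAI 2015 Workshop on Advances in Causal Inference*.

Huang, Y., and Valtorta, M. 2006. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *Proceedings of AAAI 2006*.

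Kivva, Y.; Novik, A.; and Kiyavash, N. 2026. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

Kuroki, M., and Pearl, J. 2014. Measurement bias and effect restoration in causal inference. *Biometrika* 101(2).

Osada, H. 1987. The Galois groups of the polynomials $X^n+aX^l+b$. *Journal of Number Theory* 25(2).

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Rosset, D.; Gisin, N.; and Wolfe, E. 2018. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation* 18.

Shoenfield, J. R. 1959. On degrees of unsolvability. *Annals of Mathematics* 69(3).

Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI 2006*.

Tian, J., and Pearl, J. 2002. A general identification condition for causal effects. In *Proceedings of AAAI 2002*.

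von Neumann, J. 1945. A model of general economic equilibrium. *Review of Economic Studies* 13(1).
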